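# The Number of Most Preferred Compositions under Randomized Relative Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

Santhanam, Basu and Honavar compare compositions of objects by a qualitative dominance relation, which is transitive when the relative importance of the attributes is an interval order. Such a relation helps a user only if few compositions are non-dominated and these can be found without listing all feasible ones. In the worst case, exponentially many are non-dominated.

We show that this worst case disappears when importance is random. Suppose that each of $m$ attributes has at most $n$ totally ordered values, and that the attributes are placed uniformly at random in an interval order of width $w$. Then, for every feasible set, the expected number of non-dominated valuations is at most $e^{(n-1)(w-1)}$, whatever the value of $m$. This constant is best possible, and we find the best constant for every higher integer moment as well. We prove equally sharp bounds when importance is given by independent random intervals. For random placement in an arbitrary partial order, with $n$ fixed, the largest expectation over all feasible sets is exponential in the least width of an interval order that it contains.

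For interval orders we also give a sound and complete algorithm. It needs a composition algorithm that accepts lower bounds on the attributes, and calls it at most $mn^{w+1}$ times per non-dominated valuation.

## 1. Introduction

In Web service composition, system design and team formation, a solution is a collection of components that meets a functional requirement. Santhanam, Basu and Honavar (2011) developed a formalism for choosing among such collections. The user orders the values of each attribute and says which attributes matter more than others. These statements define a dominance relation, and the most preferred compositions are those that no feasible composition dominates.

Their central theorem identifies interval orders as the importance relations that guarantee transitive dominance. Transitivity, however, says nothing about how many compositions are left for the user to inspect. The cost of finding them is also unresolved. The only one of their algorithms that is always sound and complete starts by generating every feasible composition.

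### 1.1 Illustrative Example

A composite service is judged by 40 yes-or-no attributes, such as encryption or low latency. The client arranges them in 20 tiers of two. Each tier is more important than all later tiers, and the two attributes within a tier are not compared.

Suppose that the attributes form 20 conflicting pairs, and that a feasible service offers exactly one attribute from each pair. If the pairs coincide with the tiers, all $2^{20}$ valuations are most preferred, although only 20 of the 780 importance comparisons are missing.

This requires the conflicts to line up with the gaps in the client's preferences. Our main theorem implies that if the tiers are filled at random, the expected number of most preferred valuations is at most $e\approx2.72$. The same bound holds for any other functional requirement, however dense its conflicts and however many attributes each involves.

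### 1.2 Problem Statement

We let an adversary choose the components, the functional requirement and the aggregation functions. Only the relative importance is random. We ask three questions.

- How many valuations are most preferred?
- Which importance relations keep this number small?
- Can all of them be found with few calls to a functional composition algorithm?

### 1.3 Contributions

Let $m$ be the number of attributes, let $n$ bound the number of aggregated values of each, and let $\Psi$ be the set of non-dominated feasible valuations.

1. For totally ordered attributes placed at random in an interval order of width $w$, we prove
$$\mathbb E\,|\Psi|^c\le e^{(n^c-1)(w-1)}\qquad(c=1,2,\dots),$$
and we show that each constant is best possible (Theorem 2). For partially ordered attributes, the bound on $\mathbb E|\Psi|$ holds with one further factor, which measures the ambiguity left by a *total* importance order (Theorem 1).

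2. For totally ordered attributes, we prove sharp bounds of the same form when each attribute has an independent random importance interval with an arbitrary distribution (Theorem 3). This covers a user whose importance scores are subject to noise.

3. We show that interval orders account for this behavior. Let $k$ be the least width of an interval order contained in a given partial order. For random placement of totally ordered attributes and fixed $n$, the worst-case expectation of $|\Psi|$ is $2^{\Theta(k)}$. If dominance is replaced by its transitive closure, it is still at least $2^{\Omega(\sqrt{k/\log k})}$ (Theorem 4).

4. For every interval order of width $w$ and partially ordered attributes, we compute $\Psi$ with at most $mn^{w+1}|\Psi|$ calls to a composition algorithm that accepts lower bounds (Theorem 5). In the setting of item 1, with $n$ and $w$ fixed, the expected number of calls is $O(m)$.

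### 1.4 Related Work

The closest line of work is the smoothed analysis of Pareto sets (Beier & Vöcking, 2004; Moitra & O'Donnell, 2011; Brunsch & Röglin, 2012). It also allows an arbitrary feasible set. It perturbs the coefficients of a fixed number of linear objectives, and obtains bounds polynomial in the number of variables and the density of the noise. A linear objective that expresses qualitative importance generally needs exponentially separated weights. Only exponentially small noise preserves these, so the bounds are uninformative here.

Average-case results on skylines, going back to Bentley, Kung, Schkolnick and Thompson (1978), take the alternatives themselves to be random. To our knowledge, no bound independent of both the feasible set and the number of attributes was known for partially ordered importance. Section 6.3 discusses algorithms and the origins of our techniques.

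### 1.5 Organization

Section 2 fixes the formalism. Section 3 proves the bounds for interval orders. Section 4 treats arbitrary partial orders, with proofs in Appendix A. Section 5 presents the algorithm and its complexity, and Section 6 concludes.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The *width* of a partial order is the size of its largest antichain. A *linear extension* lists the elements so that more important ones precede less important ones.

### 2.1 Valuations and Dominance

The attributes are $1,\dots,m$. Attribute $i$ has a finite set $D_i$ of aggregated values, with $|D_i|\le n$ and $n\ge2$. The set $D_i$ carries a strict partial order $\succ_i$, and $a\succeq_i b$ means that $a\succ_i b$ or $a=b$.

Let $F\subseteq D_1\times\dots\times D_m$ be the set of valuations of the feasible compositions. We assume only that $F$ is nonempty. Compositions with equal valuations are counted once.

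Relative importance is a strict partial order $\rhd$ on the attributes, where $i\rhd j$ means that $i$ is more important than $j$.

**Definition 1** (Dominance; Santhanam et al., 2011). *We write $y\succ_d x$ if some attribute $i$, called a witness, satisfies*
$$y_i\succ_i x_i\qquad\text{and}\qquad y_j\succeq_j x_j\ \text{ for all } j \text{ such that } i\not\rhd j.$$
*The non-dominated set $\Psi$ consists of the $x\in F$ for which no $y\in F$ satisfies $y\succ_d x$.*

For a list $\pi$ of attributes, write $y>_\pi x$ if $x$ and $y$ differ on some attribute of $\pi$, and $y_i\succ_i x_i$ at the first such attribute $i$. This lexicographic relation is a strict partial order.

**Proposition 1.** *If $\pi$ is a linear extension of $\rhd$, then $y\succ_d x$ implies $y>_\pi x$. In particular, $\Psi$ is nonempty.*

*Proof.* The first attribute $j$ on which $x$ and $y$ differ comes no later than the witness $i$. Hence $i\not\rhd j$, and so $y_j\succ_j x_j$. $\square$

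For $E\subseteq[m]$ and an assignment $a$ to the attributes in $E$, let $F[a]=\{y\in F:y_E=a\}$.

**Definition 2** (Lexicographic Ambiguity). *For a list $\pi$ of the attributes outside $E$, let $L(a,\pi)$ be the number of $>_\pi$-maximal elements of $F[a]$. Let $\Lambda(F)$ be the maximum, over $E$ and $a$, of the average of $L(a,\pi)$ over $\pi$. We call $F$ decisive if $L(a,\pi)\le1$ for all $E$, $a$ and $\pi$.*

A decisive set has $\Lambda(F)=1$. If every $\succ_i$ is total, then every $F$ is decisive.

### 2.2 Interval Orders and Blocking

A *shape* is a strict partial order on $m$ *positions*. A *placement* is a bijection $\sigma$ from positions to attributes, and it turns the shape into an importance relation. In a *random placement*, $\sigma$ is uniform and $F$ is fixed beforehand.

An *interval order* is a partial order whose elements can be represented by real intervals $[l_p,r_p]$ so that $p\rhd q$ exactly when $r_p<l_q$ (Fishburn, 1985). We number its positions by nondecreasing left endpoint. For each $p$ there is then an index $R(p)\ge p$ such that
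$$p\rhd q\iff q>R(p).$$
The positions *open* at $t$ are
$$O(t)=\{p<t:R(p)\ge t\}.$$
Together with $t$ they form an antichain. Thus $|O(t)|\le w-1$ in an interval order of width $w$.

**Definition 3** (Blocking). *A set $S$ of attributes blocks $i$ at $x$ if no $y\in F$ has $y_i\succ_i x_i$ and $y_j\succeq_j x_j$ for all $j\in S$.*

A superset of a blocking set also blocks. Whether $S$ blocks $i$ does not depend on whether $i\in S$.

Write $S_t=\{\sigma(1),\dots,\sigma(t)\}$, with $S_0=\emptyset$.

**Proposition 2.** *For a placement in an interval order, $x\in F$ is non-dominated if and only if $S_{R(p)}$ blocks $\sigma(p)$ at $x$ for every position $p$.*

*Proof.* The attributes that are not less important than $\sigma(p)$ are exactly those in $S_{R(p)}$. So the condition says that $\sigma(p)$ is not a witness for any $y\succ_d x$ with $y\in F$. $\square$

## 3. The Non-dominated Set under Interval Orders

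### 3.1 Random Placement

We count the pairs $(\sigma,x)$ such that $x$ is non-dominated under $\sigma$. If each attribute is blocked by those placed before it, then $x$ is lexicographically maximal. Any other attribute must occupy one of the at most $w-1$ positions that are open when it becomes blocked. Each such attribute therefore restricts the placement severely, and this compensates for the freedom it gives to $x$.

**Theorem 1.** *Let each attribute have at most $n$ partially ordered values. For every $F$, a random placement in an interval order of width $w$ satisfies*
$$\mathbb E\,|\Psi|\le\Lambda(F)\,e^{(n-1)(w-1)}.$$

*Proof.* Let $x$ be non-dominated under $\sigma$. For an attribute $i=\sigma(p)$, let $\tau(i)$ be the least $t\ge0$ such that $S_t$ blocks $i$ at $x$. Proposition 2 gives $\tau(i)\le R(p)$. Also $\tau(i)\ne p$, because $S_p=S_{p-1}\cup\{i\}$.

Call $i$ *late* if $\tau(i)>p$. A late attribute satisfies $p\in O(\tau(i))$. Let $E$ be the set of late attributes, let $a=x_E$, and let $\pi$ list the other attributes in order of position. We establish three claims.

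*(a) Given $E$, there are at most $(n-1)^{|E|}$ possibilities for $a$.*

A late attribute $i$ is not blocked by the empty set, so $x_i$ is not maximal in $D_i$.

*(b) The valuation $x$ is $>_\pi$-maximal in $F[a]$.*

Suppose that $y\in F[a]$ and $y>_\pi x$, with first difference at $i=\sigma(p)\notin E$. Then $y$ agrees with $x$ on $E$ and on the attributes before $i$ in $\pi$, hence on all of $S_{p-1}$. So $S_{p-1}$ does not block $i$. Since $\tau(i)\ne p$, the attribute $i$ is late, a contradiction.

*(c) At most $(w-1)^{|E|}$ placements give the same triple $(E,\pi,x)$.*

For each $i\in E$, record the rank of its position within $O(\tau(i))$. This is a number in $[w-1]$. We recover $\sigma$ from these numbers and the triple, working from the last position to the first.

Suppose that $\sigma(t+1),\dots,\sigma(m)$ are known. Then the sets $S_t,S_{t+1},\dots,S_m$ are known. For each $i\in E$ we can decide whether $\tau(i)>t$, since this holds exactly when $S_t$ does not block $i$ at $x$. If it holds, the known sets determine $\tau(i)$, and the recorded number then gives the position of $i$.

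If $\sigma(t)$ is late, then $\tau(\sigma(t))>t$, so it is one of the attributes just located. If none of the located attributes has position $t$, then $\sigma(t)$ is not late, and it is the last attribute of $\pi$ that lies in $S_t$. In both cases $\sigma(t)$ is determined. This proves (c).

Combining the claims, the number of pairs $(\sigma,x)$ is at most
$$\sum_{E}\sum_{a}\sum_{\pi}L(a,\pi)\,(w-1)^{|E|}\ \le\ \sum_{j=0}^m\binom mj(n-1)^j\,(m-j)!\,\Lambda(F)\,(w-1)^j,$$
where $a$ ranges over the assignments allowed by (a). Dividing by $m!$ gives
$$\mathbb E|\Psi|\le\Lambda(F)\sum_{j=0}^m\frac{\big((n-1)(w-1)\big)^j}{j!}\le\Lambda(F)\,e^{(n-1)(w-1)}.\qquad\square$$

**Remark.** The factor $\Lambda(F)$ cannot be dropped. If each attribute has two incomparable values and all valuations are feasible, then $|\Psi|=2^m$ even under a total importance order.

***Example.*** Take any knowledge base of $m$ formulas and divide it at random into strata of prescribed sizes, each at most $w$. Let the attributes record which formulas are kept, and let $F$ consist of the consistent subsets. Then $\Psi$ is the set of preferred subtheories of Brewka (1989). Their expected number is at most $e^{w-1}$. $\diamond$

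### 3.2 Higher Moments and Exactness

Since Theorem 1 allows partially ordered values, it can be applied to tuples of valuations. Regard $F^c$ as a feasible set in which attribute $i$ has domain $D_i^c$, ordered componentwise.

**Proposition 3.** *If every $\succ_i$ is total, then $F^c$ is decisive. Under any importance relation, its non-dominated set contains $\Psi^c$.*

*Proof.* A restriction of $F^c$ has the form $F[a^1]\times\dots\times F[a^c]$. If a component of a tuple is not the $>_\pi$-maximum of its factor, replacing it by that maximum gives a $>_\pi$-greater tuple. So at most one tuple is maximal.

If $(y^1,\dots,y^c)$ dominates $(x^1,\dots,x^c)$ with witness $i$, then $y^h_i\succ_i x^h_i$ for some $h$. For this $h$ we have $y^h\succ_d x^h$ with the same witness. $\square$

The next feasible set generalizes that of Section 1.1. For even $m$, order $\{0,\dots,n-1\}$ so that larger values are preferred, and let
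$$F_{\rm pair}=\{x\in\{0,\dots,n-1\}^m:\ x_{2j-1}+x_{2j}=n-1\text{ for all }j\le m/2\}.$$

**Proposition 4.** *For $F_{\rm pair}$ and any importance relation, $|\Psi|=n^K$, where $K$ is the number of pairs $\{2j-1,2j\}$ that are incomparable in importance.*

*Proof.* Raising an attribute lowers its partner, so a witness must be more important than its partner. Conversely, if such an attribute has value below $n-1$, moving one unit to it from its partner gives a dominating valuation. Thus each comparable pair has one admissible assignment, and each incomparable pair has $n$. $\square$

**Theorem 2** (Exact Bounds). *Let each attribute have at most $n$ totally ordered values. For every $F$ and every integer $c\ge1$, a random placement in an interval order of width $w$ satisfies*
$$\mathbb E\,|\Psi|^c\le e^{(n^c-1)(w-1)}.$$
*For all $n$, $w$ and $c$, the right side is the supremum of the left side over $m$, $F$ and the interval order.*

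*Proof.* The inequality follows from Proposition 3 and Theorem 1 applied to $F^c$.

For the supremum, take $F_{\rm pair}$ and the interval order in which $p\rhd q$ exactly when $q\ge p+w$. For $m\ge w$ it has width $w$. Let $m\to\infty$ with $w$ fixed. There are $(w-1)m-O(1)$ incomparable pairs of positions, and each meets $O(1)$ others. Any $j$ disjoint pairs of positions are all filled by partners with probability $1/\big((m-1)(m-3)\cdots(m-2j+1)\big)$. Hence $\mathbb E\binom Kj\to(w-1)^j/j!$ for each fixed $j$. By Proposition 4,
$$\mathbb E|\Psi|^c=\sum_{j\ge0}(n^c-1)^j\,\mathbb E\binom Kj.$$
All terms are nonnegative, so the lower limit is at least $e^{(n^c-1)(w-1)}$. $\square$

These bounds are the moments of $n^K$ when $K$ is Poisson with mean $w-1$. By Markov's inequality, for fixed $n$ and $w$ the probability that $|\Psi|\ge N$ decays faster than every power of $N$, uniformly in $m$ and $F$.

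### 3.3 Independent Importance Intervals

A uniform placement leaves no room for some attributes to be systematically more important than others. We therefore consider a second model. Each attribute $i$ has a random interval $I_i=[l_i,r_i]$, and $i\rhd j$ exactly when $r_i<l_j$. The intervals are independent, and their distributions are arbitrary and may depend on $F$. Define
$$q_i=\sup_{s\in\mathbb R}\Pr[s\in I_i],\qquad Q=\sum_{i=1}^m q_i.$$

**Theorem 3.** *Let each attribute have at most $n$ totally ordered values and an independent importance interval. For every $F$ and every integer $c\ge1$,*
$$\mathbb E\,|\Psi|^c\le\prod_{i=1}^m\big(1+(n^c-1)q_i\big)\le e^{(n^c-1)Q}.$$
*The last expression is the best possible bound in terms of $n$, $c$ and $Q$.*

The proof examines the attributes one at a time. Whenever the point at which an attribute becomes blocked falls in its own interval, we fix its value. Its interval is then irrelevant to the remaining conditions.

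*Proof.* By Proposition 3, it suffices to prove the first inequality for $c=1$ and a decisive $F$ with partially ordered values.

For $x\in F$, $E\subseteq[m]$ and $i\notin E$, let
$$\tau_i(x,E)=\inf\big\{s\in\mathbb R:\ E\cup\{j\ne i:l_j\le s\}\text{ blocks }i\text{ at }x\big\}\in[-\infty,\infty].$$
For real $s$, the displayed set of attributes blocks $i$ exactly when $s\ge\tau_i(x,E)$. This threshold does not depend on $I_i$ or on the intervals of the attributes in $E$. It cannot increase when $E$ grows.

For $0\le t\le m$ and $E\subseteq[t]$, let $A_t(x,E)$ be the event that
$$\tau_i(x,E)<l_i\ \text{ for all } i\in[t]\setminus E,\qquad \tau_i(x,E)\le r_i\ \text{ for all } i>t.$$
By Proposition 2, $A_0(x,\emptyset)$ is the event $x\in\Psi$.

Suppose that $A_{t-1}(x,E)$ holds. If $\tau_t(x,E)<l_t$, then $A_t(x,E)$ holds. Otherwise $\tau_t(x,E)\in I_t$ and $A_t(x,E\cup\{t\})$ holds. Both this threshold and this last event are determined by the intervals other than $I_t$. Conditioning on those intervals gives
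$$\Pr A_{t-1}(x,E)\le\Pr A_t(x,E)+q_t\Pr A_t(x,E\cup\{t\}).$$
If $x_t$ is maximal in $D_t$, then $\tau_t(x,E)=-\infty$ and the second term can be omitted. Iterating, and summing over $x$, we obtain
$$\mathbb E|\Psi|\le\sum_{E\subseteq[m]}\Big(\prod_{i\in E}q_i\Big)\sum_a\ \sum_{x\in F[a]}\Pr A_m(x,E),\tag{1}$$
where $a$ ranges over the at most $(n-1)^{|E|}$ assignments of non-maximal values to $E$.

Fix $E$, $a$ and the intervals. Let $\pi$ list the attributes outside $E$ by left endpoint, breaking ties by index. Suppose that $x,y\in F[a]$ and $y>_\pi x$, with first difference at $i$. Then $y$ agrees with $x$ on $E\cup\{j:l_j<l_i\}$, so $\tau_i(x,E)\ge l_i$ and $A_m(x,E)$ fails. Since $F$ is decisive, $A_m(x,E)$ holds for at most one $x\in F[a]$. The innermost sum in (1) is therefore at most $1$, and (1) gives $\mathbb E|\Psi|\le\prod_i(1+(n-1)q_i)$.

For optimality, take $F_{\rm pair}$ and intervals of length $Q/m$ with left endpoints uniform in $[0,1]$. For $m\ge Q$ we have $q_i=Q/m$. The pairs of partners overlap independently, each with probability $2Q/m-(Q/m)^2$. By Proposition 4,
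$$\mathbb E|\Psi|^c=\Big(1+(n^c-1)\big(2Q/m-Q^2/m^2\big)\Big)^{m/2}\longrightarrow e^{(n^c-1)Q}.\qquad\square$$

***Example.*** Suppose that $I_i$ has a fixed length $\ell_i$, and that its left endpoint is a score perturbed by noise of density at most $\phi$. Then $Q\le\phi\sum_i\ell_i$. For fixed $n$, the expected size of $\Psi$ is bounded if $\phi\sum_i\ell_i=O(1)$, and polynomial in $m$ if $\phi\sum_i\ell_i=O(\log m)$. $\diamond$

## 4. The Role of the Interval Order Restriction

Interval orders entered the formalism to secure transitivity. We now show that they also govern the size of the non-dominated set.

**Definition 4** (Interval Width; Habib & Möhring, 1994). *The interval width of a shape $P$ is the least width of an interval order on the same positions all of whose relations belong to $P$.*

Let $N(P,n)$ be the maximum of $\mathbb E|\Psi|$ under random placement in $P$, over all $F\subseteq\{0,\dots,n-1\}^m$.

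For a general shape, $\succ_d$ need not be transitive, and one may prefer its transitive closure on $\{0,\dots,n-1\}^m$. Let $N^+(P,n)$ be the corresponding maximum for the closure.

**Theorem 4.** *For every shape $P$ of interval width $k$ and every $n\ge2$,*
$$\tfrac15\,2^{k/2048}\ \le\ N(P,n)\ \le\ e^{(n-1)(k-1)}.$$
*Moreover, $2^{\Omega(\sqrt{k/\log k})}\le N^+(P,n)\le N(P,n)$ as $k\to\infty$, with an absolute implied constant. (The proof is in Appendix A.)*

**Corollary 1.** *Fix $n$, and use either dominance or its transitive closure. Under random placement of totally ordered attributes, a class of shapes has $\mathbb E|\Psi|$ bounded over all feasible sets if and only if it has bounded interval width.*

The main difficulty is that $F$ is chosen before the placement. The wide part of $P$ may be a tiny region in the middle of the order, and $F$ cannot know which attributes will land there. We use a random code to make $F$ create conflicts just after a prescribed number of attributes have been satisfied.

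The weaker rate for the closure is unavoidable, apart from the logarithm.

**Proposition 5.** *If $P$ consists of two disjoint, mutually incomparable chains of $s$ positions each, then $k\ge s$ and $N^+(P,2)\le e^{2\sqrt s}$. (The proof is in Appendix A.)*

## 5. Computing the Most Preferred Compositions

### 5.1 A Sound and Complete Algorithm

Let $\rhd$ be an interval order, and name each attribute by its position. We access the compositional system as follows.

**Definition 5** (Threshold Call). *The call $f(x_1,\dots,x_t)$ returns a feasible composition whose valuation $y$ satisfies $y_j\succeq_j x_j$ for all $j\le t$. It fails if there is none.*

Suppose, for instance, that the attributes are totally ordered and a composition takes the worst value among its components. Then a threshold call runs the ordinary functional composition algorithm after deleting the components that fall below a threshold.

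Algorithm 1 chooses thresholds in order of position. It tests whether attribute $p$ is blocked as soon as position $R(p)$ is reached. It is started with $t=1$.

---

**Algorithm 1** SweepCompose$(t;\ x_1,\dots,x_{t-1})$

1. **for all** $x_t\in D_t$ **do**
2. &emsp;$\mathcal C\leftarrow f(x_1,\dots,x_t)$; if the call fails, go to the next $x_t$
3. &emsp;**for all** $p$ with $R(p)=t$ and all $u\succ_p x_p$ **do**
4. &emsp;&emsp;call $f$ on $(x_1,\dots,x_t)$ with $x_p$ replaced by $u$
5. &emsp;if any call in Line 4 succeeded, go to the next $x_t$
6. &emsp;**if** $t=m$ **then** output $\mathcal C$ **else** SweepCompose$(t+1;\ x_1,\dots,x_t)$

---

**Theorem 5.** *Let each attribute have at most $n$ partially ordered values, and let $\rhd$ be any interval order of width $w$. Algorithm 1 outputs exactly one composition for each valuation in $\Psi$, and no others. It makes at most $mn^{w+1}|\Psi|$ threshold calls.*

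*Proof.* Call a prefix $(x_1,\dots,x_t)$ *accepted* if it reaches Line 6. This happens exactly when

- (i) some $y\in F$ has $y_j\succeq_j x_j$ for all $j\le t$, and
- (ii) the set $[R(p)]$ blocks $p$ at $x$ for every $p$ with $R(p)\le t$.

*Soundness and completeness.* If $t=m$, then (ii) forces the valuation $y$ in (i) to equal $x$. Thus $\mathcal C$ has valuation $x$, and $x\in\Psi$ by Proposition 2. Conversely, every prefix of an element of $\Psi$ satisfies (i) and (ii). No prefix is visited twice.

*Number of accepted prefixes.* Let $x$ be an accepted prefix of length $t<m$. Among the valuations satisfying (i), choose a lexicographically maximal one, $y$. By (ii), $y_p=x_p$ whenever $R(p)\le t$.

We claim that $y\in\Psi$. Suppose that $z\in F$ dominates $y$ with witness $p$. If $R(p)\le t$, then $z$ contradicts (ii). If $R(p)>t$, then $z$ also satisfies (i), and Proposition 1 contradicts the choice of $y$.

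Hence $x$ agrees with an element of $\Psi$ on $[t]\setminus O(t+1)$. There are therefore at most $n^{|O(t+1)|}|\Psi|$ accepted prefixes of length $t$. This bound also covers the empty prefix.

*Number of calls.* Let $b_t$ be the number of positions $p$ with $R(p)=t$. Each accepted prefix of length $t-1$ causes at most $n\big(1+(n-1)b_t\big)$ calls at level $t$. The total is at most
$$|\Psi|\sum_{t=1}^m n^{|O(t)|+1}\big(1+(n-1)b_t\big).\tag{2}$$
Since $|O(t)|\le w-1$ and $\sum_t b_t=m$, this is at most $mn^{w+1}|\Psi|$. $\square$

The algorithm stores only its current prefix, and it never compares two of its outputs.

### 5.2 Expected Complexity

**Corollary 2.** *Let each attribute have at most $n$ totally ordered values. For every $F$, the expected number of threshold calls made by Algorithm 1 is at most*

- *$m\,n^{w+1}e^{(n-1)(w-1)}$ under random placement in an interval order of width $w$;*
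- *$m\,n^2e^{n^4Q}$ under independent importance intervals.*

*Proof.* The first bound combines Theorems 2 and 5.

For the second, let $a_i$ be the number of other intervals that contain $l_i$. If attribute $i$ has position $t$, then $|O(t)|\le a_i$ and $b_t\le a_i+1$. Since $1+(n-1)b_t\le n^{b_t}$, expression (2) is at most $n^2|\Psi|\sum_i n^{2a_i}$. Conditioning on $I_i$ gives $\mathbb E\,n^{4a_i}\le e^{(n^4-1)Q}$. Now apply the Cauchy–Schwarz inequality and Theorem 3 with $c=2$. $\square$

## 6. Summary and Discussion

### 6.1 Summary

Table 1 collects the bounds for totally ordered attributes. The last three rows concern the worst feasible set.

| Relative importance | Size of $\Psi$ | Source |
|---|---|---|
| Interval order of width 2, worst placement | can be $n^{m/2}$ | Proposition 4 |
| Interval order of width $w$, random placement | mean at most $e^{(n-1)(w-1)}$, sharp | Theorem 2 |
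| Independent intervals | mean at most $e^{(n-1)Q}$, sharp | Theorem 3 |
| Any order of interval width $k$, random placement | mean $2^{\Theta(k)}$ for fixed $n$ | Theorem 4 |

Table 1: The number of most preferred valuations.

### 6.2 Discussion

*The weak order conjecture.* Santhanam et al. conjectured that totally ordered attributes and an interval order of importance make dominance a weak order. This already fails for two attributes of incomparable importance: $(2,0)$ dominates $(1,0)$, while $(0,1)$ is incomparable to both. Theorems 2 and 5 give different guarantees under the same hypotheses. For small $n$ and $w$ and most placements, few valuations are most preferred, and all can be found with few calls.

*Limitations.* The parameter $n$ counts aggregated values. It is small for the minimum or maximum over a qualitative scale, but it can be large for sums. Theorem 2 shows that the exponential dependence on $n$ cannot be avoided. The algorithmic bounds count threshold calls, and the cost of one call depends on the functional requirement. For the transitive closure of dominance, we have not determined the growth rate for each individual shape.

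### 6.3 Related Algorithms and Techniques

Meneghetti, Mindolin, Ciaccia and Chomicki (2015) give an output-sensitive algorithm for prioritized skylines, whose input is an explicit list of alternatives. Brafman, Domshlak and Shimony (2006) search an implicit feasible set by branch and bound, testing candidates against solutions found earlier. Algorithm 1 shares with theirs the idea of branching in order of importance. The interval structure replaces the dominance tests and yields the bound on calls.

The reconstruction in Theorem 1 is in the spirit of backwards analysis (Seidel, 1993). The device used in Theorem 3, a threshold that does not depend on an element's own random value, comes from the isolation lemma of Mulmuley, Vazirani and Vazirani (1987). Alistarh, Brown, Kopinsky and Nadiradze (2018) found a related independence of instance size. They show that relaxing the schedule of the random greedy algorithm for maximal independent sets adds an expected amount of work bounded independently of the graph. Their result concerns the computation of one solution under pairwise conflicts.

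## Appendix A. Proofs of the Results in Section 4

We say that $p$ is *above* $q$ if $p\rhd q$. An *upper set* contains every position above any of its members. The lower bounds use only the values $0$ and $1$, so we identify a valuation with its set of ones.

### A.1 Creating Conflicts in a Prescribed Region

Let $T$ and $Z$ be disjoint sets of positions such that $T$ and $T\cup Z$ are upper sets, and let $z=|Z|\ge2$. We construct a random feasible set that depends only on $m$, $|T|$ and $z$.

Give each attribute an independent uniform color from $[4z]$. For a set $Y$ of attributes, let $\mathrm{par}(Y)\in\mathbb Z_2^{4z}$ record the parity of the number of its members of each color. Write $\|v\|$ for Hamming weight, and let $\beta=\sum_{j\le z}\binom{4z}j$. Form $C\subseteq\mathbb Z_2^{4z}$ by including each vector independently with probability $1/\beta$. Define
$$F=\big\{Y\subseteq[m]:\ |Y|+\|\mathrm{par}(Y)+u\|\le|T|+z\ \text{ for some }u\in C\big\}.$$
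If $F$ is empty, we put $|\Psi|=0$.

Fix a placement and identify positions with attributes. Let $G$ be the event that exactly one vector $v$ of weight at most $z$ has $\mathrm{par}(T)+v\in C$, and that this vector has weight exactly $z$. On $G$, call the colors in the support of $v$ *active*. Two elements of $Z$ are *twins* if they share an active color that no other element of $Z$ has.

**Proposition 6.** *We have $\Pr G\ge1/5$. On $G$, a set $Y\supseteq T$ is feasible exactly when the members of $Y\setminus T$ have distinct active colors. Conditional on $G$, a given pair in $Z$ is a pair of twins with probability at least $3/(64z)$. Two given distinct pairs are both twins with probability at most $1/(16z)^2$.*

*Proof.* For every coloring and every $v$ of weight $z$, the probability that $G$ occurs with this $v$ is $\beta^{-1}(1-1/\beta)^{\beta-1}\ge1/(e\beta)$. Each term of the sum defining $\beta$ is at most a third of the next, so $\beta\le\frac32\binom{4z}z$. Hence $\Pr G\ge2/(3e)>1/5$.

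The same computation shows that, given $G$ and $v$, the colors remain independent and uniform. A pair is therefore a pair of twins with probability
$$z\,(4z)^{-2}\Big(1-\frac1{4z}\Big)^{z-2}\ge\frac3{64z}.$$
Overlapping pairs cannot both be twins. Two disjoint pairs are both monochromatic in active colors with probability $1/(16z)^2$.

Finally, write $Y'=Y\setminus T$ and $u=\mathrm{par}(T)+v'$. The defining inequality of $F$ becomes $|Y'|+\|\mathrm{par}(Y')+v'\|\le z$. We always have
$$\|v'\|\le\|\mathrm{par}(Y')\|+\|\mathrm{par}(Y')+v'\|\le|Y'|+\|\mathrm{par}(Y')+v'\|.$$
On $G$, feasibility thus means that both inequalities are equalities for $v'=v$. The second equality says that the colors of $Y'$ are distinct. The first then says that they are active. $\square$

The lower bounds below hold for every placement, in expectation over $F$. By averaging, some fixed nonempty $F$ attains them in expectation over the placement.

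### A.2 Proof of Theorem 4

*Upper bounds.* Removing importance relations can only remove dominance relations. Theorem 2, applied to an interval order of width $k$ contained in $P$, gives the bound on $N(P,n)$. The inequality $N^+\le N$ is immediate.

*A canonical interval order.* For a position $p$, let
$$l(p)=1+|\{q:q\rhd p\}|,\qquad r(p)=m-|\{q:p\rhd q\}|.$$
In every linear extension, the rank of $p$ lies in $J_p=[l(p),r(p)]$. Every integer in $J_p$ occurs as its rank: list the positions above $p$, then those incomparable to $p$ with $p$ inserted anywhere among them, and then those below $p$.

If $r(p)<l(q)$, then $p$ precedes $q$ in every linear extension, so $p\rhd q$. The intervals $J_p$ therefore define an interval order contained in $P$, and its width $\kappa$ is at least $k$. Choose an integer $t$ such that $M=\{p:t\in J_p\}$ has size $\kappa$. No point lies in more than $\kappa$ intervals.

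We may assume $\kappa\ge4$, since otherwise the first lower bound is below $1$, and the second is asymptotic. Put $h=\lfloor\kappa/4\rfloor\ge\kappa/8$.

*Lower bound for dominance.* Let
$$T=\{p:r(p)<t-h\},\qquad Z=\{p:J_p\cap[t-h,t+h]\ne\emptyset\}.$$
Both $T$ and $T\cup Z=\{p:l(p)\le t+h\}$ are upper sets. In a fixed linear extension, each $p\in Z$ has rank in $[t-h,t+h]$, or else $J_p$ contains $t-h$ or $t+h$. Thus $z\le2h+1+2\kappa\le3\kappa$.

At most $2h-1$ intervals lie within $[t-h+1,t+h-1]$, since their positions have distinct ranks there. So at least $\kappa/2$ positions $p\in M$ have $J_p\supseteq[t-h,t]$ or $J_p\supseteq[t,t+h]$. Give such a $p$ rank $t$ in the linear extension described above. The $h$ positions immediately before it, or the $h$ immediately after it, are incomparable to $p$ and belong to $Z$. Hence $Z$ contains at least $\kappa h/4$ incomparable pairs.

Apply the construction of Section A.1, and let $H$ be the number of incomparable pairs of twins. Then
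$$\mathbb E[H\mid G]\ge\frac{\kappa h}4\cdot\frac3{64z}\ge\frac h{256}\ge\frac k{2048}.$$

On $G$, form a set $X$ as follows. Start with $T$. For each active color that occurs outside $T$, add one element that is $\rhd$-maximal among the elements of that color outside $T$. The set $X$ is feasible.

Suppose that $Y\in F$ dominates $X$ with witness $i$. Then $i\in Y\setminus X$, so $i\notin T$. No member of $T$ is below $i$, so $Y\supseteq T$. By Proposition 6, $i$ has an active color, and $Y$ omits the element $j$ chosen for $X$ in that color. This forces $i\rhd j$, contrary to the choice of $j$. Thus $X\in\Psi$.

Since $T\cup Z$ is an upper set, either member of an incomparable pair of twins can be chosen for its color. Therefore $|\Psi|\ge2^H$ on $G$, and Jensen's inequality gives $\mathbb E|\Psi|\ge\frac15\,2^{k/2048}$.

*Two large incomparable sets.* For the closure we use the following theorem of Fox (2006). Every partial order on $h$ elements has disjoint subsets $A$ and $B$, each of size $\Omega(h/\log h)$, such that either every element of $A$ is above every element of $B$, or every element of $A$ is incomparable to every element of $B$. In the second case we call $A$ and $B$ *unrelated*.

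We show that $P$ has two unrelated sets of a common size $s=\Omega(\kappa/\log\kappa)$. Let $T_0=\{p:r(p)<t\}$ and $W_0=\{p:l(p)>t\}$. Then
$$(t-1-|T_0|)+(m-t-|W_0|)=\kappa-1.$$
Reversing $P$ exchanges the two terms and preserves unrelated sets, so we may assume $t-1\le|T_0|+\kappa/2$. Each $p\in M$ then has at most $|T_0|+\kappa/2$ positions above it.

Take a linear extension of $T_0\cup M$ that lists $T_0$ first. Let $S\subseteq M$ consist of its last $h$ positions, and let $S'$ consist of the others. Each $p\in S$ is incomparable to at least $\kappa-h-\kappa/2\ge h$ members of $S'$.

Apply Fox's theorem to $S$. If $A$ and $B$ are unrelated, we are done. Otherwise choose $p\in B$. A member of $S'$ incomparable to $p$ is not above any element of $A$, since it would then be above $p$. It is not below any element of $A$ either, since it is listed earlier. These members of $S'$ supply a set of size $|A|$ that is unrelated to $A$.

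*Lower bound for the closure.* Let $A$ and $B$ be unrelated sets of size $s$ in the original shape $P$. Add to each set all positions lying between two of its members. The sets remain unrelated. Then keep only the first $s$ elements of a linear extension of each. Now $Z=A\cup B$ has size $z=2s$ and contains every position between two of its members. Let $T$ consist of the positions outside $Z$ that are above some member of $Z$. Both $T$ and $T\cup Z$ are upper sets, so Section A.1 applies.

Let $b=\lfloor\sqrt s\rfloor$. Along the chosen linear extensions, take consecutive blocks $A_1,\dots,A_b$ and $B_1,\dots,B_b$ of size $b$, starting from the top. Call $j$ *good* if some element of $A_j$ has a twin in $B_j$. Put $\mu=b^2/(16z)$, so that $1/128\le\mu\le1/32$. By Proposition 6 and inclusion–exclusion,
$$\Pr[j\text{ is good}\mid G]\ge\tfrac34\mu-\tfrac12\mu^2\ge\tfrac1{200}.$$

List $T$, then $A_1,B_1,A_2,B_2,\dots,A_b,B_b$, then the rest of $Z$, and then all remaining positions, each part in an order that respects $P$. For each good $j$, we may exchange the blocks $A_j$ and $B_j$. Every resulting list is a linear extension of $P$.

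On $G$, the lexicographic maximum of $F$ along such a list consists of $T$ and the first element outside $T$ of each active color that occurs there. Different choices of exchanges select different twins, so they give different maxima. By Proposition 1 and the transitivity of $>_\pi$, each maximum is non-dominated under the closure. Jensen's inequality now gives
$$N^+(P,n)\ge\tfrac15\,2^{b/200}=2^{\Omega(\sqrt{k/\log k})}.\qquad\square$$

### A.3 Proof of Proposition 5

Let $A$ and $B$ be the two chains. In an interval order contained in $P$, every interval of $A$ meets every interval of $B$. Either $A$ is an antichain of that order, or two of its intervals are disjoint and all intervals of $B$ contain the gap between them. In both cases the width is at least $s$.

Condition on the attributes placed in $B$ and on their order. Sort $F$ by decreasing lexicographic value on $B$, breaking ties in a fixed way. A valuation that is non-dominated under the closure must be a *record*: on $A$, it is lexicographically greater than all its predecessors. Otherwise a predecessor dominates it in at most two steps, one for each chain.

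Let $\rho(s)$ be the largest expected number of records in a sequence from $\{0,1\}^s$ under a uniformly random order of the coordinates. Thus $\rho(0)=1$. Number the coordinates in the order in which they first take the value $1$, putting last those that never do.

Suppose that coordinate $j$ is the most important. The records with value $1$ there are records of the corresponding subsequence, so their expected number is at most $\rho(s-1)$. The records with value $0$ there occur before the first $1$ in coordinate $j$. At most $j-1$ coordinates vary in that initial segment, so their expected number is at most $\rho(j-1)$. Hence
$$\rho(s)\le\rho(s-1)+\frac1s\sum_{j=0}^{s-1}\rho(j).$$
This is the recurrence of the random-facet algorithm on cubes (Gärtner, 2002). The function $\sum_j\binom sj/j!$ satisfies it with equality, so
$$\rho(s)\le\sum_{j\ge0}\binom sj\frac1{j!}\le\sum_{j\ge0}\frac{s^j}{(j!)^2}\le e^{2\sqrt s}.\qquad\square$$
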